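# When Can a Curriculum Beat Its Error Floor? A Sharp Threshold for Weakly Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum supplies a starting point within distance $D$ of a minimizer of the target task. For an $l$-weakly convex, $\rho$-Lipschitz target loss, Arora, Wang and Zhang showed that biased regularized empirical risk minimization (RERM) on $n$ examples has expected excess risk at most $lD^2/2+2\rho D/\sqrt n$. We determine how far this guarantee can be improved when $\kappa=\rho/(lD)\ge12$ and $n\ge\kappa^2$. In dimension $m$, we bound the minimax excess risk from above and below by expressions of the form
$$lD^2\left(\frac12+a\,\frac{\kappa^2}{n}-b\,\min\Big\{1,\frac{n}{\kappa m}\Big\}\right),$$
with universal constants $a,b>0$ that differ between the two bounds. The error floor $lD^2/2$ is therefore a sharp threshold. For $m\ge\kappa$, any fixed accuracy above it has dimension-free sample complexity, reaching it takes $\Theta(\sqrt{\kappa^3m})$ examples, and improving on it by one percent takes $\Theta(\kappa m)$. In sufficiently high dimension, stochastic gradient descent (SGD) with increasing step sizes approaches the floor at the optimal rate $1/n$, whereas optimally tuned biased RERM approaches it only at rate $n^{-2/3}$.

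## 1 Introduction

Curriculum learning [Bengio et al., 2009] uses the solution of an easy task to start work on a hard one. For a convex Lipschitz target, the value of a good start is well understood: the excess risk scales with the distance to a minimizer and does not depend on the number of parameters. Curricula are of most interest, however, when the target is not convex.

Arora et al. [2025] extend the dimension-free theory to weakly convex targets. Suppose the source task leaves the learner at distance $D$ from a minimizer, and the target loss is $l$-weakly convex and $\rho$-Lipschitz. Their Theorem 3.2 bounds the expected excess risk of biased RERM by
$$\frac{lD^2}{2}+\frac{2\rho D}{\sqrt n}.\tag{1}$$
The first term does not shrink with more target data, and we call it the *floor*. We ask whether it is necessary, how quickly it can be approached, and how much data it takes to cross it.

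A similar nonvanishing term appears in the analysis of gradient descent by Richards and Rabbat [2021]. Most other work on weakly convex problems concerns stationary points [Davis and Drusvyatskiy, 2019, Li and Pan, 2026]. For global accuracy $\epsilon$ on the unit ball, the sample complexity is $\Theta(1/\epsilon^2)$ for convex Lipschitz losses [Shalev-Shwartz et al., 2009] and $\Theta(m/\epsilon^2)$ for arbitrary Lipschitz losses [Cheng et al., 2026]. In the convex case, worst-case empirical risk minimization (ERM) needs $\tilde\Theta(m/\epsilon+1/\epsilon^2)$ examples [Feldman, 2016, Carmon et al., 2024]. Lower bounds for curricula are available in linear regression and mean estimation [Xu and Tewari, 2022, Cohen et al., 2024]. None of these results identifies the constant in the floor or the behavior of the risk near it.

Our contributions, for $\kappa=\rho/(lD)\ge12$ and $n\ge\kappa^2$, are the following.

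1. We show that the floor in (1), including its factor $1/2$, is optimal among dimension-free guarantees. The second term can be replaced by $4\rho^2/(nl)$, and this order is optimal.

2. We determine the order of the gain from finite dimension and, for $m\ge\kappa$, the sample complexity of every accuracy between half and twice the floor. The transition takes place in a window of relative width $\sqrt{\kappa/m}$, inside which the sample complexity grows as the square root of the dimension.

3. We characterize biased RERM itself when $m\ge n^{2n}$. Both terms of (1) are tight for the regularization chosen by Arora et al. The best choice improves the second term to order $n^{-2/3}$, and no choice does better.

**Paper Organization.** Section 2 defines the problem. Section 3 gives a dimension-free upper bound. Section 4 characterizes the minimax risk near the floor, and Section 5 treats biased RERM. Complete proofs are in the appendices.

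## 2 Problem Setup

**Notation.** Norms are Euclidean, $B$ is the closed unit ball, and $(x)_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. All selections are taken to be measurable.

**Target Task.** A task consists of a distribution $\mathcal D$ and a loss $\ell(z;w)$ with $w\in\mathbb R^m$. We write $L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(z;w)$ for the risk, $\widehat L_S$ for the empirical risk on a sample $S$, and $\varepsilon(w)=L(w)-\inf L$ for the excess risk.

Fix $l,\rho,D>0$ and a starting point $w_0$. A task is *admissible* if:

- every $\ell(z;\cdot)$ is $\rho$-Lipschitz;
- every $\ell(z;\cdot)$ is $l$-weakly convex, meaning that $\ell(z;\cdot)+\frac l2\|\cdot\|^2$ is convex;
- $L$ has a global minimizer $w^\star$ with $\|w^\star-w_0\|\le D$.

A subgradient of $\ell(z;\cdot)$ at $w$ is a vector $g$ such that
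$$\ell(z;u)\ge\ell(z;w)+\langle g,u-w\rangle-\tfrac l2\|u-w\|^2\quad\text{for all }u.\tag{2}$$
Subgradients exist everywhere and have norm at most $\rho$.

**Minimax Risk.** A learner knows $l,\rho,D,w_0$ and observes the entire loss functions of $n$ i.i.d. examples. It may be randomized and may return any $\widehat w\in\mathbb R^m$. We study
$$R(n,m)=\inf_{\text{learners}}\ \sup_{\text{admissible tasks}}\mathbb E\,\varepsilon(\widehat w).$$

**Biased RERM.** For $\mu>0$, biased RERM minimizes $\widehat L_S(w)+\frac\mu2\|w-w_0\|^2$. We denote its worst-case expected excess risk by $R_\mu(n,m)$. Bound (1) uses $\mu=l+2\rho/(D\sqrt n)$.

**Role of the Source Task.** Arora et al. obtain $w_0$ by ERM on $n_1$ examples from a $\lambda_1$-strongly convex source. The source has minimizer $w_1^\star$, where its gradients are bounded by $\rho_1$. They prove
$$\mathbb E\|w_0-w^\star\|^2\le D^2\quad\text{for}\quad D=\|w^\star-w_1^\star\|+\frac{\rho_1}{\lambda_1\sqrt{n_1}}.$$
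Our Theorems 3.1 and 5.1 need only this second-moment bound, while Theorem 4.2 uses the deterministic bound in the definition of admissibility. Our lower bounds apply to their setting through the source loss $\frac{\lambda_1}2\|w-w_0\|^2$, for which $\rho_1=0$.

**Normalization.** Replacing the loss by $\ell(z;w_0+Dw)/(\rho D)$ reduces the problem to $w_0=0$, $\rho=D=1$ and $l=1/\kappa$. Algorithm 2, the proof sketches, and Appendices B and C use these units.

## 3 Warm-up: Approaching the Floor with SGD

For strongly convex losses, decreasing step sizes and increasing averaging weights yield a $1/n$ rate [Lacoste-Julien et al., 2012]. We reverse both schedules.

> **Algorithm 1** $\mathrm{SGD}(x,S,\mathcal W)$
>
> **Input:** start $x$, sample $S=(z_1,\dots,z_n)$, closed convex set $\mathcal W$ with projection $\Pi$.
>
> Set $u_0=\Pi(x)$.
>
> **for** $i=1,\dots,n-1$: set $u_i=\Pi\big(u_{i-1}-\frac{2}{l(n-i)}g_i\big)$, where $g_i$ is a subgradient of $\ell(z_i;\cdot)$ at $u_{i-1}$.
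>
> **return:** $u_{i-1}$ with probability $p_i=\frac{2(n-i+1)}{n(n+1)}$, for $i\in[n]$.

**Theorem 3.1.** For $l$-weakly convex, $\rho$-Lipschitz losses, every sample and every $u\in\mathcal W$ satisfy
$$\sum_{i=1}^np_i\big(\ell(z_i;u_{i-1})-\ell(z_i;u)\big)\le\frac l2\|x-u\|^2+\frac{4\rho^2}{nl}.\tag{3}$$
Consequently, on every admissible task, $\widehat w=\mathrm{SGD}(w_0,S,\mathbb R^m)$ satisfies
$$\mathbb E\,\varepsilon(\widehat w)\le\frac{lD^2}2+\frac{4\rho^2}{nl}=lD^2\left(\frac12+\frac{4\kappa^2}n\right).$$

This improves on (1) once $n>4\kappa^2$. The step sizes do not depend on $D$, so the learner need not know how good the curriculum is.

## 4 The Minimax Risk Near the Floor

### 4.1 A Lower Bound for All Learners

**Theorem 4.1.** If $\kappa\ge12$ and $n\ge\kappa^2$, then for every $m\ge1$,
$$R(n,m)\ge lD^2\left(\frac12+c\,\frac{\kappa^2}n-C\min\Big\{1,\frac n{\kappa m}\Big\}\right).$$

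Letting $m\to\infty$ shows that Theorem 3.1 is optimal among dimension-free bounds, apart from the constant $4$.

*Proof Sketch.* The minimizer is one of many nearly orthogonal unit vectors. All examples share a concave term that falls by $l/2$ between the origin and the unit sphere. A fraction $12l$ of the examples also charge the distance to the convex hull of the origin and a random set of candidates, which always includes the true one. On average, this charge cancels the concave term except near the origin and toward the hidden vector.

With about $e^{Cnl}$ candidates, many false ones survive the whole sample. The learner can then exploit only a ball of squared radius about $nl/m$. Finally, we spend a length $\sigma$ of the distance budget on a noisy convex coordinate. This lowers the floor by $l\sigma^2/2$ and adds risk of order $\sigma/\sqrt n$, for a net increase of order $1/(nl)$. ■

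### 4.2 Going Below the Floor

**Theorem 4.2.** If $\kappa\ge12$ and $n\ge\kappa^2$, then for every $m\ge1$,
$$R(n,m)\le lD^2\left(\frac12+C\,\frac{\kappa^2}n-c\min\Big\{1,\frac n{\kappa m}\Big\}\right).$$

The negative term can be much smaller than the error $\rho D/\sqrt n$ of estimating a single risk, so the learner cannot rely on detecting this gain by validation. Instead, we run two procedures and show that either the first gains a little or the second gains a lot.

For a sample $S$ of size $N$, with the corresponding weights $p_i$ of Algorithm 1, let
$$F_S(u)=\sum_{i=1}^Np_i\,\ell(z_i;u)+\frac l2\|u\|^2.$$

> **Algorithm 2** Random Start or Covering
>
> **Input:** independent samples $S^1,\dots,S^5$ of size $N$, and $s>0$.
>
> 1. Draw $x\sim\mathcal N(0,\frac{s^2}mI)$ and set $a=\mathrm{SGD}(x,S^1,B)$.
> 2. Let $Y$ be a maximal $\frac14$-separated subset of $K=\{u\in B:F_{S^2}(u)\le\min_BF_{S^2}+4ls^2\}$.
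> 3. For each $y\in Y$, set $b_y=\mathrm{SGD}(y,S^3,B)$.
> 4. Let $b$ minimize $\widehat L_{S^4}$ over $\{b_y:y\in Y\}$.
>
> **return:** $b$ if $\widehat L_{S^5}(b)\le\widehat L_{S^5}(a)-l/8$, and $a$ otherwise.

*Proof Sketch.* Inequality (3) holds for all comparators at once, including those that depend on the data and on $x$. If $K$ has large Gaussian width, one of its points is correlated with $x$. Comparing against that point shows that $a$ gains order $ls^2$, even if the point itself has poor population risk.

If $K$ has small width, it can be covered by $e^{Cs^2m}$ balls of radius $1/4$. Restarting in the ball that contains $w^\star$ divides the floor by $16$. A good restart can be selected when $s^2m\le cnl$, and its gain is large enough to validate. ■

Algorithm 2 is a statistical procedure, and we do not claim that it is computationally efficient.

### 4.3 Sample Complexity Across the Threshold

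Let $n^\star(\delta)$ be the smallest $n\ge1$ such that $R(n,m)\le(1+\delta)\,lD^2/2$.

**Corollary 4.3.** If $m\ge\kappa\ge12$ and $-\frac12\le\delta\le1$, then
$$n^\star(\delta)\asymp\begin{cases}\kappa^2/\delta,&\delta\ge\sqrt{\kappa/m},\\ \sqrt{\kappa^3m},&|\delta|\le\sqrt{\kappa/m},\\ |\delta|\,\kappa m,&\delta\le-\sqrt{\kappa/m}.\end{cases}$$

For a desired excess risk $\epsilon$, there is thus a critical curriculum quality $D=\sqrt{2\epsilon/l}$. In the regime of the corollary, a source task that leaves the learner one percent closer than this requires $\Theta(\kappa^2)$ target examples. One that leaves it one percent farther requires $\Theta(\kappa m)$.

## 5 The Limits of Biased RERM

We now return to the algorithm behind (1). Keeping two quadratic terms that its original analysis discards gives a better bound.

**Theorem 5.1.** For $\mu=l+\lambda$ with $\lambda>0$, and all $n,m\ge1$,
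$$R_\mu(n,m)\le\frac{lD^2}2+\frac{\lambda^2D^2}{2l}+\frac{2\rho^2}{\lambda n}.$$

**Theorem 5.2.** Suppose $\kappa\ge12$, $n\ge\kappa^2$ and $m\ge n^{2n}$. If $\rho/(D\sqrt n)\le\lambda\le2l$, then
$$R_{l+\lambda}(n,m)-\frac{lD^2}2\asymp\frac{\lambda^2D^2}l+\frac{\rho^2}{\lambda n}.$$
Moreover,
$$\inf_{\mu>0}R_\mu(n,m)-\frac{lD^2}2\asymp lD^2\left(\frac{\kappa^2}n\right)^{2/3}.$$

At $\lambda=2\rho/(D\sqrt n)$, the first statement shows that (1) is tight for its own tuning. The second separates biased RERM from SGD. To come within a factor $1+\delta$ of the floor in every dimension, for small $\delta>0$, the former needs order $\kappa^2/\delta^{3/2}$ examples and the latter order $\kappa^2/\delta$.

*Proof Sketch.* We need the stability term $1/(\lambda n)$ to be attained. Linear losses attain it with an output of squared norm about $1/(\lambda^2n)$. This is too large, because the concave part of the loss rewards the output by $\frac l2\|\widehat w\|^2$. We instead index coordinates by sets of examples and force RERM to activate the subsets of its sample. Suitable scales give the same overfitting with squared norm only $1/(\lambda^2n^{3/2})$. ■

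## 6 Conclusion

For $\kappa\ge12$, the nonvanishing term in the two-task guarantee of Arora et al. is the exact boundary of dimension-free learning. Their statistical term can be improved to order $n^{-2/3}$ by retuning and to order $1/n$ by changing the algorithm, and in high dimension neither order can be improved further. We leave open the range $\kappa<12$, whether Theorem 5.2 holds in polynomial dimension, and whether an efficient learner attains Theorem 4.2.

## A Missing Proofs in Section 3

*Proof of Theorem 3.1.* Let $d_i=\|u_i-u\|^2$, $\Delta_i=\ell(z_i;u_{i-1})-\ell(z_i;u)$ and $j=n-i$. For $j\ge1$ the step size is $\eta=2/(lj)$. Nonexpansiveness of the projection and (2) give
$$d_i\le(1+\eta l)d_{i-1}-2\eta\Delta_i+\eta^2\rho^2.$$
Rearranging, multiplying by $j+1$, and using $(j+1)/j\le2$, we get
$$(j+1)\Delta_i\le\frac l4\big[(j+1)(j+2)d_{i-1}-j(j+1)d_i\big]+\frac{2\rho^2}l.$$
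This also holds for $j=0$, where the $d_i$ term is absent, because $\Delta_n\le\rho\sqrt{d_{n-1}}\le\frac l2d_{n-1}+\frac{\rho^2}{2l}$.

Summed over $i$, the right side telescopes to $\frac l4n(n+1)d_0+2n\rho^2/l$. Dividing by $n(n+1)/2$ and using $d_0\le\|x-u\|^2$ proves (3).

Since $z_i$ is independent of $u_{i-1}$, we have $\mathbb E\sum_ip_i\ell(z_i;u_{i-1})=\mathbb EL(\widehat w)$. Taking $u=w^\star$ gives the risk bound. □

## B Missing Proofs in Section 4

Throughout, $w_0=0$, $\rho=D=1$ and $l=1/\kappa\le1/12$.

### B.1 Missing Proofs in Section 4.1

Random subsets of a large packing were used by Feldman [2016] to make ERM fail. We use such subsets to hide a minimizer from every learner.

**Lemma B.1.** Let $d,M\ge1$ and $k=\log(3M)$. There are unit vectors $v_1,\dots,v_M\in\mathbb R^d$ such that, whenever $\|w\|^2\ge32k/d$, the set
$$H(w)=\{i:\langle v_i,w\rangle>\|w\|^2/2\}$$
has at most $16/\|w\|^2$ elements.

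*Proof.* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. If $X$ is a sum of $j$ independent signs and $\gamma$ is an independent standard Gaussian, then
$$\mathbb Ee^{X^2/(4j)}=\mathbb Ee^{\gamma X/\sqrt{2j}}\le\mathbb Ee^{\gamma^2/4}=\sqrt2.$$
Hence, for $|J|=j$, we have $\mathbb E\exp\big(\frac d{4j}\|\sum_{i\in J}v_i\|^2\big)\le e^{d/2}$. By Markov's inequality, the bound
$$\Big\|\sum_{i\in J}v_i\Big\|^2\le2j+\frac{4j^2k}d$$
fails with probability at most $(3M)^{-j}$. Since $\sum_{j\ge1}3^{-j}<1$, some choice of vectors satisfies it for every $J$.

Take $J=H(w)$ and $r=\|w\|$. The left side is at least $j^2r^2/4$, while $4k/d\le r^2/8$. Thus $j\le16/r^2$. □

**Lemma B.2.** For all $n,d\ge1$, there is a finite family of $\frac7{12}$-Lipschitz, $l$-weakly convex tasks on $\mathbb R^d$, each with a unit-norm minimizer, on which every learner has average expected excess risk at least
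$$\frac l2-Cl\,\frac{nl+\log(d+1)}d.$$

*Proof.* Put $p=12l\le1$ and $M=\lceil d^5e^{4pn}\rceil$, and take $k$ and the vectors from Lemma B.1. Let $h(r)=r^2/2$ for $r\le1$ and $h(r)=r-1/2$ for $r>1$.

*The tasks.* A task is indexed by $I\in[M]$. With probability $1-p$ an example is blank, and its loss is $-l\,h(\|w\|)$. Otherwise it is a pair $(U,Z)$. Here $U$ is uniform on $[0,1]$, and $Z\subseteq[M]$ contains $I$ and contains each other index independently with probability $U^2$. Its loss is
$$\tfrac12\operatorname{dist}(w,\mathcal C_Z)-l\,h(\|w\|),\qquad\mathcal C_Z=\operatorname{conv}\big(\{0\}\cup\{v_i:i\in Z\}\big).$$
These losses are $(\frac12+l)$-Lipschitz. They are $l$-weakly convex because $\frac12\|w\|^2-h(\|w\|)=\frac12(\|w\|-1)_+^2$ is convex.

*The risk.* Writing $r=\|w\|$, we have
$$L(w)=6l\,\mathbb E\operatorname{dist}(w,\mathcal C_Z)-l\,h(r).$$
Since $\operatorname{dist}(w,\mathcal C_Z)\ge(r-1)_+$ and $h(r)\le\frac12+(r-1)_+$, the minimum is $L(v_I)=-l/2$.

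Let $r_0^2=32k/d$. If $r<r_0$, then $L(w)\ge-16lk/d$. We claim that
$$r\ge r_0\ \text{ and }\ I\notin H(w)\quad\Longrightarrow\quad L(w)\ge0.\tag{4}$$
When $Z$ misses $H(w)$, the set $\mathcal C_Z$ lies in the halfspace $\{u:\langle u,w\rangle\le r^2/2\}$, so $\operatorname{dist}(w,\mathcal C_Z)\ge r/2$. For $r\ge2$ the set $H(w)$ is empty, and $L(w)\ge3lr-lr\ge0$. For $r_0\le r<2$, Lemma B.1 gives
$$\mathbb P\big(Z\cap H(w)=\emptyset\big)=\int_0^1(1-u^2)^{|H(w)|}\,du\ge\int_0^{r/4}\Big(1-\frac{16u^2}{r^2}\Big)du=\frac r6.$$
Then $L(w)\ge6l\cdot\frac r6\cdot\frac r2-\frac{lr^2}2=0$, which proves (4).

*Hiding the index.* Let $I$ be uniform. Let $V$ be the intersection of the observed sets $Z$, with $V=[M]$ if all examples are blank. The likelihood is the same for all indices in $V$ and zero for the others. Thus the posterior of $I$ is uniform on $V$.

Let $q$ be the product of $U^2$ over the nonblank examples. Given the blank pattern and the values of $U$, we have $|V|-1\sim\mathrm{Bin}(M-1,q)$. The conditional mean of $1/|V|$ is therefore $(1-(1-q)^M)/(Mq)\le1/(Mq)$.

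Whenever $\|\widehat w\|\ge r_0$, we have $|H(\widehat w)|\le16/r_0^2\le d$. Using $\min\{1,t\}\le t^{1/4}$ and $\mathbb EU^{-1/2}=2$,
$$\mathbb P\big(\|\widehat w\|\ge r_0,\ I\in H(\widehat w)\big)\le\mathbb E\min\Big\{1,\frac d{Mq}\Big\}\le\Big(\frac dM\Big)^{1/4}(1+p)^n\le\frac1d.$$
Hence $\mathbb E\,\varepsilon(\widehat w)\ge\frac l2-\frac{16lk}d-\frac l{2d}$. Finally, $k\le\log6+5\log d+48nl$. □

**Lemma B.3.** For all $n\ge1$ and $\sigma>0$, there are two convex $\frac12$-Lipschitz tasks on $\mathbb R$, with minimizers $\pm\sigma$, on which every learner has average expected excess risk at least $\sigma/(32\sqrt n)$.

*Proof.* This is the standard two-point argument. Let $z\in\{\pm1\}$ have mean $\vartheta\beta$, where $\vartheta\in\{\pm1\}$ and $\beta=1/(2\sqrt n)$, and use the loss $\frac12|y-\sigma z|$. The minimizer is $\vartheta\sigma$, and any $y$ with $\vartheta y\le0$ has excess risk at least $\sigma\beta/2$.

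The Kullback–Leibler divergence between the two sample distributions is $n\beta\log\frac{1+\beta}{1-\beta}\le4n\beta^2=1$. By Pinsker's inequality, $\vartheta\widehat y\le0$ with average probability at least $\frac12(1-2^{-1/2})\ge\frac18$. □

*Proof of Theorem 4.1.* If $n\ge\kappa m$, the claimed bound is nonpositive for $c\le1$ and $C\ge2$. So assume $n<\kappa m$, which forces $m\ge2$.

Set $\sigma=1/(32l\sqrt n)\le1/32$ and $t=\sqrt{1-\sigma^2}$. Let $\ell'$ come from Lemma B.2 with $d=m-1$, and let $\ell''$ come from Lemma B.3. On $\mathbb R^{m-1}\times\mathbb R$, use the loss
$$t^2\ell'(z';w/t)+\ell''(z'';y),$$
with independent examples and independent uniform hidden parameters in the two parts. This loss is $l$-weakly convex, its Lipschitz constant is at most $\sqrt{(7/12)^2+1/4}<1$, and its risk has a minimizer of norm $1$.

Excess risks add across the two parts, and the data of either part are independent randomness for the other. Therefore
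$$R(n,m)\ge\frac{l(1-\sigma^2)}2+\frac\sigma{32\sqrt n}-Cl\,\frac{nl+\log m}m=l\left(\frac12+\frac{\kappa^2}{2048n}-\frac{Cn}{\kappa m}-\frac{C\log m}m\right).$$
Now $\frac{\log m}m\le\sqrt{\frac\kappa m}=\sqrt{\frac{\kappa^2}n\cdot\frac n{\kappa m}}$. By the AM–GM inequality, $\frac{C\log m}m\le\frac{\kappa^2}{4096n}+\frac{C'n}{\kappa m}$ for a universal $C'$. This proves the theorem. □

### B.2 Missing Proofs in Section 4.2

We use two published facts.

- **Sudakov's inequality** [Vershynin, 2018, Section 7.4]. If $Y$ is an $r$-separated subset of a bounded set $K\subset\mathbb R^m$ and $\gamma\sim\mathcal N(0,I)$, then $r\sqrt{\log|Y|}\le C\,\mathbb E\sup_{u\in K}\langle\gamma,u\rangle$.
- **Subgradients of expectations** [Bertsekas, 1973]. If $f_z:\mathbb R^m\to\mathbb R$ are convex and pointwise integrable, then each subgradient of $\mathbb Ef_z$ at a point is the mean of a measurable selection of subgradients of the $f_z$ at that point.

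The next lemma adapts the nonnegative Bregman divergence argument of Carmon et al. [2024] and combines it with standard chaining.

**Lemma B.4.** Fix an admissible task. Let $A\subseteq B$ be a fixed nonempty set with $\log|A|\le k$ and $k\ge1$, or let $A=B$ and $k=m$. If $b$ minimizes the empirical risk of $N$ examples over $A$, then
$$\mathbb E\,\varepsilon(b)\le2\min_A\varepsilon+C\left(\frac1{\sqrt N}+\sqrt{\frac{lk}N}+\frac kN\right).$$

*Proof.* The point $w^\star$ minimizes the convex function $L+\frac l2\|\cdot-w^\star\|^2$. Hence there are subgradients $g_z$ of the losses at $w^\star$ with $\mathbb Eg_z=0$. Define
$$Q_z(w)=\ell(z;w)-\ell(z;w^\star)-\langle g_z,w-w^\star\rangle+\tfrac l2\|w-w^\star\|^2.$$
This function is nonnegative by (2), vanishes at $w^\star$, and is $4$-Lipschitz on $B$. Its mean $Q$ satisfies $Q\le\varepsilon+2l$ on $B$. With hats denoting sample means, we claim that for $\theta\in(0,1]$,
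$$\mathbb E\sup_{w\in A}\big[Q(w)-\widehat Q(w)-\theta Q(w)\big]\le\frac{Ck}{\theta N}.\tag{5}$$

For each $j\ge1$, partition $A$ into at most $e^{2jk}$ cells of diameter at most $2^{1-j}$. For finite $A$ use singletons, and for $A=B$ use a $2^{-j}$-net of size at most $(1+2^{j+1})^m$. Choose a minimizer of $Q$ on the closure of each cell, and let $\pi_j(w)$ be the point chosen for the cell of $w$. Put $\pi_0(w)=w^\star$. Then, for all $j\ge0$,
$$\|\pi_j(w)-w\|\le2^{1-j},\qquad Q(\pi_j(w))\le Q(w).$$

At level $j\ge1$ there are at most $e^{4jk}$ increments $f(z)=Q_z(\pi_j(w))-Q_z(\pi_{j-1}(w))$. Each satisfies $|f|\le\beta_j:=24\cdot2^{-j}$. By nonnegativity of $Q_z$, it also satisfies $\mathbb Ef^2\le\beta_j\mathbb E|f|\le2\beta_jQ(w)$.

Let $t_j=\theta2^{j/2}/150$, so that $t_j\beta_j\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get
$$\mathbb E\exp\big(Nt_j[\mathbb Ef-\widehat f-t_j\mathbb Ef^2]\big)\le1.$$
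Jensen's inequality then gives
$$\mathbb E\max_f\big[\mathbb Ef-\widehat f-t_j\mathbb Ef^2\big]\le\frac{4jk}{t_jN}.$$
The increments of $w$ sum to $Q_z(w)$, and $\sum_j2t_j\beta_j\le\theta$. Summing over $j$ proves (5).

Let $a$ minimize $\varepsilon$ over $A$. Since $\widehat L(b)\le\widehat L(a)$,
$$\varepsilon(b)\le Q(b)-\widehat Q(b)-\langle\widehat g,b-w^\star\rangle+\widehat L(a)-\widehat L(w^\star).$$
Taking expectations and using (5) and $\mathbb E\|\widehat g\|\le N^{-1/2}$,
$$(1-\theta)\,\mathbb E\,\varepsilon(b)\le\varepsilon(a)+2\theta l+\frac{Ck}{\theta N}+\frac2{\sqrt N}.$$
Choose $\theta=\min\{\frac12,\sqrt{k/(Nl)}\}$. □

*Proof of Theorem 4.2.* Let $N=\lfloor n/5\rfloor\ge n/10$. We will fix a large universal constant $C_0$ and a small universal constant $c_0\le3/20$.

If $Nl^2<C_0$, then $\kappa^2/n\ge1/(10C_0)$, and the result follows from Theorem 3.1 by enlarging $C$. Otherwise run Algorithm 2 with
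$$s^2=c_0\min\{1,Nl/m\}.$$
It suffices to show that its output satisfies
$$\mathbb E\,\varepsilon(\widehat w)\le\frac l2-\frac{ls^2}2+\frac{12}{Nl}.\tag{6}$$

*The final comparison.* Let $\xi=\widehat L_{S^5}(b)-\widehat L_{S^5}(a)-L(b)+L(a)$. Since $a,b\in B$, we have $\mathbb E\xi^2\le4/N$. If $b$ is returned, then $\varepsilon(b)\le\varepsilon(a)-l/8+|\xi|$. If $a$ is returned, then $\varepsilon(a)\le\varepsilon(b)+l/8+|\xi|$. As $|\xi|\le l/8+2\xi^2/l$,
$$\mathbb E\,\varepsilon(\widehat w)\le\mathbb E\min\Big\{\varepsilon(a),\ \varepsilon(b)+\frac l4\Big\}+\frac8{Nl}.\tag{7}$$

*The random start.* Define
$$W(S)=\mathbb E_x\max_{u\in B}\big[l\langle x,u\rangle+F_S(w^\star)-F_S(u)\big].$$
Choosing $u$ to minimize $F_S$ shows that
$$W(S)\ge F_S(w^\star)-\min_BF_S\ge0.\tag{8}$$
We apply (3), minimize over $u\in B$, and take expectations:
$$\mathbb EL(a)\le\mathbb E\min_{u\in B}\big[F_{S^1}(u)-l\langle x,u\rangle\big]+\frac{ls^2}2+\frac4{Nl}.$$
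Since $\mathbb EF_{S^1}(w^\star)\le L(w^\star)+l/2$, this yields
$$\mathbb E\,\varepsilon(a)\le\frac l2+\frac{ls^2}2-\mathbb EW+\frac4{Nl}.\tag{9}$$
If $\mathbb EW\ge ls^2$, then (7) and (9) give (6).

*The covering.* Suppose instead that $\mathbb EW<ls^2$. By (8) and Markov's inequality, the event $G=\{W(S^2)\le4ls^2\}$ has probability at least $3/4$. Fix $S^2$ in this event.

By (8), $w^\star\in K$. Every $u\in K$ satisfies $F_{S^2}(w^\star)-F_{S^2}(u)\ge-4ls^2$, so $\mathbb E_x\max_{u\in K}\langle x,u\rangle\le8s^2$. Sudakov's inequality gives
$$\log|Y|\le C_1s^2m\le C_1c_0Nl$$
for a universal $C_1$.

By maximality, some $y\in Y$ lies within $1/4$ of $w^\star$. For this $y$, (3) gives $\mathbb E[\varepsilon(b_y)\mid S^2]\le l/32+4/(Nl)$. Now apply Lemma B.4 conditionally on the candidates, with $k=1+C_1c_0Nl$. Put $\zeta=1/C_0+C_1c_0$, so that $k/N\le l\zeta$. We obtain
$$\mathbb E[\varepsilon(b)\mid S^2]\le l\left(\frac1{16}+\frac8{C_0}+C\Big(\frac1{\sqrt{C_0}}+\sqrt\zeta+\zeta\Big)\right)\le\frac l8,$$
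provided $C_0$ is large enough and $c_0$ is small enough.

In (7), use the second argument of the minimum on $G$ and the first on its complement. Because $a$ is independent of $S^2$, (8) and (9) give
$$\mathbb E\,\varepsilon(\widehat w)\le\mathbb P(G)\frac{3l}8+\mathbb P(G^c)\Big(\frac l2+\frac{ls^2}2\Big)+\frac{12}{Nl}\le\frac l2-\frac{3l}{32}+\frac{ls^2}8+\frac{12}{Nl}.$$
Since $s^2\le3/20$, this implies (6). □

### B.3 Missing Proofs in Section 4.3

*Proof of Corollary 4.3.* The function $\varphi(t)=\kappa^2/t-t/(\kappa m)$ decreases on $(0,\infty)$ and equals $\delta$ at
$$n_0=\frac{\kappa m}2\Big(\sqrt{\delta^2+4\kappa/m}-\delta\Big).$$
This number has the stated order in each of the three regimes. Also $n_0\ge\kappa^2/2$, because $\varphi(\kappa^2/2)>1$. Take $c,C$ valid for both Theorems 4.1 and 4.2, and let $\Lambda=\max\{2,\,2C,\,1/(2c)\}$.

*Upper bound.* Let $n=\lceil\Lambda n_0\rceil\ge\kappa^2$. If $n\le\kappa m$, Theorem 4.2 gives
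$$2R(n,m)/l-1\le\varphi(n/\Lambda)\le\delta.$$
If $n>\kappa m$, use Lemma B.4 with $A=B$. Since $m\ge\kappa$, it gives excess risk at most $l/4\le(1+\delta)l/2$ from $O(\kappa m)=O(n_0)$ examples.

*Lower bound.* Suppose $R(n,m)\le(1+\delta)l/2\le l$. Lemma B.3 with $\sigma=1$ gives $n\ge\kappa^2/1024$. Thus $n'=\max\{n,\lceil\kappa^2\rceil\}=O(n)$. Since $R$ is nonincreasing in the sample size, Theorem 4.1 gives
$$\varphi(\Lambda n')\le2R(n',m)/l-1\le\delta.$$
Hence $\Lambda n'\ge n_0$. □

## C Missing Proofs in Section 5

*Proof of Theorem 5.1.* The regularized objective is $\lambda$-strongly convex, so
$$\widehat L_S(\widehat w)-\widehat L_S(w^\star)\le\frac\mu2\|w^\star\|^2-\frac\mu2\|\widehat w\|^2-\frac\lambda2\|\widehat w-w^\star\|^2\le\frac{\mu^2}{2(\mu+\lambda)}\|w^\star\|^2.$$
The last step maximizes over $\widehat w$. Moreover, $\frac{\mu^2}{\mu+\lambda}=l+\frac{\lambda^2}{l+2\lambda}\le l+\frac{\lambda^2}l$.

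The generalization gap is bounded as in Arora et al. [2025]. If $\widehat w'$ is the output after one example is replaced, adding the two strong convexity inequalities gives $\lambda\|\widehat w-\widehat w'\|^2\le\frac2n\|\widehat w-\widehat w'\|$. By exchangeability and the Lipschitz property, $\mathbb E[L(\widehat w)-\widehat L_S(\widehat w)]\le2/(\lambda n)$. Adding the two bounds proves the theorem. □

For the lower bound we use variables indexed by subsets, in the manner of Sherali and Adams [1990]. From now on, $l\le1/12$ and $n\ge l^{-2}\ge144$.

**Lemma C.1.** Let $k=\lceil n/2\rceil$ and $K_1\ge\dots\ge K_k>0$. Put $\tau_d=\sum_{j=d}^kK_j$, and assume $s^2:=\tau_1\le1$. Suppose $l'\in[0,l]$ and $\mu>l'$ satisfy
$$(\mu-l')^2\,n\sum_{d=1}^k\frac{\tau_d^2}{dK_d}\le\frac1{16}.\tag{10}$$
Then there is a $2^{-1/2}$-Lipschitz, $l$-weakly convex task in dimension less than $n^{2n}$, with a minimizer of norm at most $s$, on which biased RERM satisfies
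$$\varepsilon(\widehat w)\ge\frac14\left[\Big(1-\frac1n\Big)\sqrt{\frac1n\sum_{d=1}^kdK_d}-\sqrt{\frac{K_1}n}\right]-\frac{ls^2}2\tag{11}$$
with probability at least $1-1/n$.

*Proof.* Let $z$ be uniform on $[n^3]$. Index the coordinates by the nonempty sets $T\subseteq[n^3]$ with $|T|\le k$. There are at most $2n^{3k}<n^{2n}$ of them. Put
$$a_d=\sqrt{K_d\Big/\binom nd},\qquad q_T=\frac{w_T}{a_{|T|}},\qquad q_\emptyset=1,$$
and define
$$\psi_z(w)=\Big(\sum_{T\ni z}a_{|T|}^2\,(q_{T\setminus\{z\}}-q_T)^2\Big)^{1/2}.$$
This is the norm of an affine map, so it is convex. It is $\sqrt2$-Lipschitz because $a_1\ge\dots\ge a_k$ and each coordinate occurs in at most one summand. The loss is
$$\ell(z;w)=\frac14\psi_z(w)+\frac{\sqrt2}4(\|w\|-s)_+-\frac{l'}2\min\{\|w\|,s\}^2.$$
The last two terms together are $\frac{\sqrt2}4$-Lipschitz and $l$-weakly convex, so the loss has the stated regularity. Projecting onto the ball of radius $s$ does not increase any loss. Hence that ball contains a global minimizer.

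*The output.* With probability at least $1-1/n$, the sample $S$ consists of $n$ distinct elements. On this event, define $w^S$ by $q_T=\mathbf 1\{T\subseteq S\}$. Then $\|w^S\|=s$, and $\psi_z(w^S)=0$ for all $z\in S$. We show that $\widehat w=w^S$.

Fix any $w$. Let $P_d$ be the average of its values $q_T$ over the $d$-subsets $T$ of $S$, so that $P_0=1$. For $z\in S$, let $\Delta_{z,d}$ be the average of $q_{T\setminus\{z\}}-q_T$ over those $d$-subsets that contain $z$. By symmetry, $\frac1n\sum_{z\in S}\Delta_{z,d}=P_{d-1}-P_d$. Therefore
$$\langle w^S,w^S-w\rangle=\sum_dK_d(1-P_d)=\sum_d\tau_d(P_{d-1}-P_d)=\frac1n\sum_{z\in S}\sum_d\tau_d\Delta_{z,d}.$$

Each $z\in S$ lies in $\frac dn\binom nd$ of the $d$-subsets. Jensen's inequality thus gives $\psi_z(w)^2\ge\sum_d\frac{dK_d}n\Delta_{z,d}^2$. With $\nu=\mu-l'$, the Cauchy–Schwarz inequality and (10) yield
$$\nu\langle w^S,w^S-w\rangle\le\frac1{4n}\sum_{z\in S}\psi_z(w).$$
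It follows that
$$\widehat L_S(w)+\frac\mu2\|w\|^2\ge\frac1{4n}\sum_{z\in S}\psi_z(w)+\frac\nu2\|w\|^2\ge\frac\nu2s^2+\frac\nu2\|w-w^S\|^2.$$
Equality holds at $w^S$, which is therefore the unique minimizer.

*Its risk.* For $z\notin S$,
$$\psi_z(w^S)^2=\sum_d\binom n{d-1}a_d^2=\sum_d\frac{dK_d}{n-d+1}\ge\frac1n\sum_ddK_d.$$
A fresh example lies outside $S$ with probability at least $1-1/n$. Also, $\psi_z(0)=\sqrt{K_1/n}$ for every $z$. Now $\varepsilon(w^S)\ge L(w^S)-L(0)$ gives (11). □

*Proof of Theorem 5.2.* We construct three tasks, each padded to dimension $m$ with unused coordinates.

*Bias for $\mu=l+\lambda$.* Let $\bar\lambda=\min\{\lambda,2l\}$ and $\beta=\bar\lambda^2/(6l)$. The deterministic loss
$$-\beta\min\{y,1\}-\tfrac l2\min\{|y|,1\}^2$$
on $\mathbb R$ is admissible, with minimizer $y=1$. RERM returns $y=\beta/\lambda\le\bar\lambda/(6l)\le1/3$. Hence
$$R_\mu-\frac l2\ge\beta(1-y)-\frac{ly^2}2\ge\frac{\min\{\lambda,2l\}^2}{11l}.\tag{12}$$

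*Overfitting for $\mu=l+\lambda$.* Let $\tilde\lambda=\max\{\lambda,n^{-1/2}\}$. Apply Lemma C.1 with
$$l'=l,\qquad K_d=b^2d^{-3/2},\qquad b=\frac1{17\tilde\lambda n^{3/4}}.$$
We have $\tau_d\le3b^2d^{-1/2}$ and $\sqrt n\le\sum_{d\le k}d^{-1/2}\le2\sqrt n$. The left side of (10) is therefore at most $18\tilde\lambda^2b^2n^{3/2}=\frac{18}{289}<\frac1{16}$. Also,
$$s^2\le3b^2\le\frac3{289\tilde\lambda n}\le1.$$
Since $n\ge144$, the right side of (11) is at least
$$\frac{bn^{-1/4}}4\big(1-n^{-1}-n^{-1/4}\big)-\frac{ls^2}2\ge\frac1{102\tilde\lambda n}-\frac{ls^2}2>0.$$

Append a coordinate $y$ with deterministic loss $-\frac l2\min\{|y|,\sqrt{1-s^2}\}^2$. The combined task is admissible. Because $\mu>l$, RERM sets $y=0$, which contributes excess risk $l(1-s^2)/2$. The other coordinates always contribute a nonnegative amount, and they satisfy (11) with probability at least $1/2$. Thus
$$R_\mu-\frac l2\ge\frac1{204\tilde\lambda n}-ls^2\ge\frac1{250\,n\max\{\lambda,n^{-1/2}\}}.\tag{13}$$

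*Overfitting for $0<\mu\le l$.* Apply Lemma C.1 with $K_d=1/k$, so that $s=1$. Choose $l'\in(0,\mu)$ close enough to $\mu$ for (10) to hold. Then
$$R_\mu\ge\Big(1-\frac1n\Big)\left[\frac14\Big(\frac12-\frac2n\Big)-\frac1{24}\right]\ge0.075\ge0.9\,l.\tag{14}$$

*Conclusion.* For $n^{-1/2}\le\lambda\le2l$, inequalities (12) and (13) match Theorem 5.1. This proves the first statement.

For the second, let $\lambda_0=(l/n)^{1/3}\in[n^{-1/2},l]$. Then
$$\frac{\lambda_0^2}l=\frac1{\lambda_0n}=l\Big(\frac{\kappa^2}n\Big)^{2/3}\le l.$$
Theorem 5.1 at $\lambda_0$ gives the upper bound. The lower bound follows from (12) when $\mu\ge l+\lambda_0$, from (13) when $l<\mu\le l+\lambda_0$, and from (14) when $\mu\le l$. □
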